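# Spurious Equilibria of Adaptive Metropolis with Online Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The AMOR algorithm of Bardenet, Cappé, Fort and Kégl learns how to relabel a permutation-invariant target while sampling from it. Its Lyapunov analysis identifies the possible limits as the solutions of a fixed point equation. We show that no condition on the target can make this solution unique up to permutation. Consider densities on $\mathbb R^d$ that have a finite second moment and are invariant under all permutations of $M\ge2$ components. Every such density has at least two, and more than $2d^2/9$, inequivalent equilibria. On an open dense set of densities there are at least $(M!)^{1/4-o(1)}$. When the target consists of $M!$ sufficiently narrow, separated copies of one mode, there is an equilibrium for every affine subspace spanned by mode centers, which gives at least $(M!)^{(1/4-o(1))M}$. These counts include unstable equilibria. When the modes are uniform on small balls, however, we exhibit $(M!)^{1/2-o(1)}$ inequivalent families of local minima at which labels still switch. Started near one of them with small enough steps, the algorithm converges to it with probability close to one.

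## 1 Introduction

Adaptive Metropolis [1] estimates its proposal covariance from the past of the chain. In a mixture model with $M$ exchangeable components, each mode of the posterior typically appears $M!$ times. A chain that moves between these copies produces an inflated covariance estimate and uninformative marginals. Bardenet, Cappé, Fort and Kégl [2] addressed this *label switching* problem with AMOR, which builds on the online procedure of Celeux [3]. AMOR fits a Gaussian to the sample and permutes each proposal so that it is as likely as possible under this Gaussian.

The theoretical justification in [2] is a Lyapunov function. Its critical points are the parameters that coincide with the mean and covariance of the relabeled target they define. We call them *equilibria*. The same authors later proved that a penalized variant approaches its own set of equilibria, for bounded, compactly supported targets and under a condition on that set [4]. Neither paper determines what the set contains. One might hope that for a favorable target, for instance one with narrow and distant modes, it reduces to the $M!$ versions of the correct relabeling.

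We prove that for the algorithm of [2] this hope fails for every target. The cause is topological. A parameter defines a relabeling only if no permutation other than the identity fixes it. The parameter space is therefore the complement of a union of subspaces, and the adaptation is repelled by these subspaces. The holes they leave force at least a quadratic number of equilibria for every target, and a factorial number for generic targets.

Separating the modes does not help: as they shrink, every affine subspace spanned by their centers carries an equilibrium. Finally, for modes that are uniform on balls, factorially many label-switching equilibria attract the algorithm itself. Lower bounds of this kind have not, to our knowledge, been given for any relabeling method.

Section 2 recalls the algorithm and related work. Section 3 gives the lower bounds, Section 4 gives the attracting example, and Section 5 concludes. The longer proofs are in the supplementary material that follows the references.

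## 2 Online relabeling and its equilibria

Let $M\ge2$, $q\ge1$ and $d=qM$. Let $\mathcal P$ be the group of all $M!$ permutations of the $M$ blocks of size $q$ in $\mathbb R^d$. A *target* is a $\mathcal P$-invariant probability density $\pi$ with a finite second moment. We compare densities in the norm $\|f\|_*=\int(1+|x|^2)|f(x)|\,dx$.

For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, set $P\cdot\theta=(P\mu,P\Sigma P^\top)$ and
$$L_\theta(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu),\qquad V_\theta=\{x: L_\theta(x)=\min_{P\in\mathcal P} L_\theta(Px)\}.$$
Following [2], let $\Theta$ be the set of parameters with $P\cdot\theta\ne\theta$ for all $P\ne I$. For $\theta\in\Theta$ and $P\neq I$, the polynomial $L_\theta-L_\theta\circ P$ is nonzero, so ties have measure zero. The *relabeled target* is $\pi_\theta=M!\,\pi\mathbb 1_{V_\theta}$.

The AMOR kernel $K_\theta$ draws a point from $\mathcal N(\cdot\,|x,s\Sigma)$, where $s>0$ is fixed, and permutes it to a point $y\in V_\theta$. It accepts $y$ with probability
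$$1\wedge\frac{\pi(y)\sum_P\mathcal N(Px|y,s\Sigma)}{\pi(x)\sum_P\mathcal N(Py|x,s\Sigma)} .$$
This kernel leaves $\pi_\theta$ invariant [2, Proposition 1]. The algorithm draws $X_t\sim K_{\theta_{t-1}}(X_{t-1},\cdot)$ and adds $\gamma_tH(X_t,\theta_{t-1})$ to $(\mu_{t-1},\Sigma_{t-1})$, where
$$H(x,\theta)=\big(x-\mu,\ (x-\mu)(x-\mu)^\top-\Sigma\big).$$
Its mean field is $h(\theta)=\int H(x,\theta)\pi_\theta(x)\,dx$, and its Lyapunov function is
$$w(\theta)=-\int\log\mathcal N(x|\theta)\,\pi_\theta(x)\,dx .$$

Write $T(\theta)$ for the mean and covariance of $\pi_\theta$. The set of equilibria is
$$\mathcal F=\{\theta\in\Theta: T(\theta)=\theta\}.$$
Two equilibria are *equivalent* if they differ by a permutation. We study the number $n(\pi)=|\mathcal F|/M!$ of equivalence classes, which may be infinite.

The smallest case already has a spurious equilibrium. Take $M=2$, $q=1$ and $\pi$ standard Gaussian, and put $u=(x_1+x_2)/\sqrt2$ and $v=(x_1-x_2)/\sqrt2$. Up to a swap, every cell is either $\{v\ge0\}$ or $\{v(t+u)\ge0\}$ for some $t\in\mathbb R$. The moments of the relabeled target define the new cell $\{v(\mathbb E[v]+\mathbb E[uv]\,u)\ge0\}$. The cell $\{v\geq 0\}$ reproduces itself. The other cells do so only if $\int_{-t}^te^{-z^2/2}dz=2te^{-t^2/2}$, that is, for $t=0$. Hence $n(\pi)=2$, with cells $\{x_1\ge x_2\}$ and $\{|x_1|\ge|x_2|\}$.

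The use of a full covariance matrix matters here. If $q=1$ and $\Sigma$ is scalar, the rearrangement inequality shows that every cell is an ordering of the coordinates, so all cells are equivalent. Relabeling by optimizing a criterion was developed in [3, 5]. Our results also concern the normal-likelihood criterion of Yao and Lindsay [6], whose population version is $w$.

The closest results come from clustering. Spurious local optima occur for well-separated Gaussian mixtures [7] and for $k$-means on separated balls [8]. They arise when fitted centers are distributed unevenly among the clusters, which the symmetry of the present problem excludes. Indeed, for a mixture whose centers form one orbit of a finite group, with isotropic Gaussian noise of known small variance, Fan, Sun, Wang and Wu [9] proved that the likelihood has no spurious local optimum. One can also produce critical points by imposing symmetries, as in [10] for t-SNE. Here that method would only give parameters outside $\Theta$.

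## 3 Lower bounds on the number of equilibria

### 3.1 Geometry of the mean field

Put $\tilde x=(1,x)\in\mathbb R^{d+1}$, and identify $\theta$ with the moment matrix
$$\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.$$
Then $\det\theta=\det\Sigma$ and $\tilde x^\top\theta^{-1}\tilde x=1+L_\theta(x)$. Moreover $T(\theta)=\int\tilde x\tilde x^\top\pi_\theta$, and in these coordinates the mean field is $T(\theta)-\theta$.

Let $\mathcal B$ be the affine space of symmetric matrices with top left entry $1$, with the Frobenius norm. The group acts on it by isometries. Let $\Delta_P\subset\mathcal B$ be the affine subspace fixed by $P$. Every $\Delta_P$ contains the moment matrix $\theta_\pi$ of $\pi$.

A *relabeling* of $\pi$ is a density $\rho$ whose symmetrization $\frac1{M!}\sum_P\rho\circ P$ is $\pi$. If the law of $X$ is one relabeling, then the relabelings are exactly the laws of $PX$, where $P$ is random and may depend on $X$. To obtain $\rho$, choose $P$ with probability $\rho(PX)/(M!\,\pi(X))$.

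Let $Z$ be the set of moment matrices of relabelings. It is convex and invariant, and its elements are positive definite. It is also compact, since the ratios $\rho/\pi\in[0,M!]$ form a weak-$*$ compact subset of $L^\infty(\pi)$. Finally, set
$$A_P=(P\cdot\theta)^{-1}-\theta^{-1}.$$

Part (i) of the next statement is the Lyapunov property of [2] in these coordinates. Part (ii) is the repulsion on which our bounds rest.

**Proposition 1.** *Let $\pi$ be a target.*

1. *On $\Theta$, the map $T$ is continuous and $w$ is $C^1$, with*
$$2\,dw_\theta(X)=\operatorname{tr}\big(\theta^{-1}(\theta-T(\theta))\theta^{-1}X\big).\tag{1}$$
*Thus $\mathcal F$ is the critical set of $w$, and $dw_\theta(T(\theta)-\theta)<0$ outside $\mathcal F$.*
2. *There is $c>0$ such that $\operatorname{tr}(A_PT(\theta))\ge c\|A_P\|$ for all $\theta\in\Theta$ and $P\in\mathcal P$. The image $T(\Theta)$ lies in a compact subset of $\Theta$.*
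3. *For $\theta\in\Theta$, the segment $[\theta,T(\theta)]$ lies in $\Theta$. If also $\theta\in Z$, then every point of this segment other than $\theta$ has smaller determinant than $\theta$.*
4. *For $P\ne I$, the subspace $\Delta_P$ has codimension at least $d$, both in $\mathcal B$ and within the affine hull of $Z$.*

**Proof** (i) Up to an additive constant,
$$2w(\theta)=\log\det\theta+\int\min_PL_\theta(Px)\,\pi(x)\,dx.$$
For almost every $x$, the minimizing $P$ is unique and locally constant in $\theta$. The minimum is locally Lipschitz in $\theta$, with constant $O(1+|x|^2)$. Dominated convergence gives both the continuity of $T$ and (1).

(ii) On $V_\theta$ we have $\tilde x^\top A_P\tilde x=L_\theta(P^{-1}x)-L_\theta(x)\ge0$. Hence
$$\operatorname{tr}(A_PT(\theta))=\int|\tilde x^\top A_P\tilde x|\,\pi_\theta\ \ge\ \|A_P\|\min_{\|A\|=1}\int\min_{Q\in\mathcal P}\big|\widetilde{Qx}^\top A\,\widetilde{Qx}\big|\,\pi .$$
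The last integral is continuous in the symmetric matrix $A$. It is positive because a nonzero polynomial vanishes on a null set. This gives $c$.

If $\theta'\in\Delta_P$, then $\operatorname{tr}(A_P\theta')=0$. For $P\ne I$, the Cauchy–Schwarz inequality therefore gives $\|T(\theta)-\theta'\|\ge c$. Since $T(\theta)\in Z$, the second claim follows.

(iii) For $P\ne I$, the matrices $\theta$ and $P\cdot\theta$ are distinct and have the same determinant. The AM–GM inequality gives
$$\operatorname{tr}(A_P\theta)=\operatorname{tr}((P\cdot\theta)^{-1}\theta)-(d+1)>0.$$
By (ii), the linear form $\operatorname{tr}(A_P\,\cdot)$ is then positive on the whole segment, which therefore misses $\Delta_P$.

Next, $T(\theta)$ minimizes $\operatorname{tr}(\theta^{-1}\cdot)$ over $Z$. If $\theta\in Z$, every $\theta'$ on the segment thus satisfies $\operatorname{tr}(\theta^{-1}\theta')\le d+1$. By AM–GM again, $\det\theta'\le\det\theta$, with equality only for $\theta'=\theta$.

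(iv) Let $j\in\{1,\dots,d\}$ be the dimension of the fixed space of $P$ in $\mathbb R^{d+1}$. In a matrix of $\Delta_P$, the block between this space and its orthogonal complement vanishes. This imposes $j(d+1-j)\ge d$ conditions.

Let $U$ be the space of symmetric matrices whose average over $\mathcal P$ is zero. Then $Z\subset\theta_\pi+U$. Suppose that $A\in U$ and that $\operatorname{tr}(A\,\cdot)$ is constant on $Z$. Choosing $P$ to maximize $\widetilde{PX}^\top A\,\widetilde{PX}$ then gives the same expectation as choosing it uniformly. So the polynomial $\tilde x^\top A\tilde x$ is invariant on a set of positive measure, hence everywhere, and $A=0$. The affine hull of $Z$ is therefore $\theta_\pi+U$. Since $\Delta_P$ contains all invariant directions, its codimension there is the same as in $\mathcal B$. $\square$

### 3.2 Arbitrary targets

Proposition 1 lets us treat $w$ as if it tended to infinity at the boundary of $\Theta$. The topology of $\Theta$, which does not depend on $\pi$, then forces critical points.

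**Proposition 2.** *Let $m=\lfloor M/2\rfloor$. Every target satisfies*
$$n(\pi)\ \ge\ 1+m(q-1)+\tfrac12\,q^2\,m\,(2M-m-1).$$

The right-hand side is at least $2$ and exceeds $2d^2/9$. It is asymptotic to $3d^2/8$ as $M\to\infty$. The example of Section 2 attains it. In the dimensions of the two experiments of [2], namely $(M,q)=(3,3)$ and $(3,10)$, it equals $21$ and $210$. The proof is a cup-length argument of the kind that Smale [11] applied to configuration spaces.

Call an equilibrium *nondegenerate* if $T$ is $C^1$ near it and $I-DT$ is invertible there. Morse theory gives a much larger count in this case.

**Proposition 3.** *Let $\ell=\lfloor M/4\rfloor$. If all equilibria of $\pi$ are nondegenerate, then*
$$n(\pi)\ \ge\ \frac{\ell!}{6\cdot24^{\ell}}=(M!)^{1/4-o(1)}.\tag{2}$$
*Moreover, (2) holds on an open dense subset of the space of targets with the norm $\|\cdot\|_*$.*

### 3.3 Well-separated modes

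We now turn to the situation in which relabeling should be easiest. Fix $a\in\mathbb R^d$ with distinct blocks. Let $\nu_\sigma$ and $\nu$ be probability densities with finite second moments such that $\|\nu_\sigma-\nu\|_*\to0$ as $\sigma\to0$. Let $\pi^\sigma$ be the symmetrization of the law of $a+\sigma z$, where $z\sim\nu_\sigma$. This covers any fixed shape of mode. It also covers posteriors that satisfy a Bernstein–von Mises theorem with convergence of second moments.

A *flat* is the affine hull of a nonempty set of mode centers $Pa$. A correct relabeling concentrates on a flat of dimension zero.

**Proposition 4.** *There are $c,C,\sigma_0>0$ with the following property. For every $\sigma<\sigma_0$ and every flat $E$, the target $\pi^\sigma$ has an equilibrium $\theta_E$ whose relabeled target has*

- *mean squared distance to $E$ at most $C\sigma^2$, and*
- *variance at least $c$ along every unit vector parallel to $E$.*

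*These equilibria are distinct, and*
$$n(\pi^\sigma)\ \ge\ \frac1{M!}\Big(\frac{\lceil M/2\rceil!}{2}\Big)^{\lfloor M/2\rfloor+1}=(M!)^{(1/4-o(1))M}.$$

When $\dim E\ge1$, the covariance at $\theta_E$ stays of order one although the modes have width $\sigma$. This is the inflation that relabeling is meant to prevent. Note that any limit of relabelings of $\pi^\sigma$ is a law on the mode centers, and so spans some flat. Proposition 4 says that the fixed point equation excludes none of them.

The proof colors the mode centers along a flag of subspaces, an idea related to Lovász's matroid version of Sperner's lemma [12]. The count of flats adapts an observation of Odlyzko [13].

## 4 An example with attracting equilibria

The preceding results do not distinguish minima from saddle points. We now show that spurious equilibria can attract, even when the modes are log-concave, have disjoint supports and are arbitrarily far apart relative to their size.

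**Proposition 5.** *Let $\nu_\sigma$ be uniform on the unit ball, and let $\sigma$ be small enough. Let $\tau\in\mathcal P$ be an involution whose eigenspace for $-1$ has dimension $k\ge2$. Then $\pi^\sigma$ has a set $\mathcal A_\tau$ of equilibria, forming a sphere of dimension $k-2$, with the following properties.*

1. *For $\theta\in\mathcal A_\tau$, the relabeled target gives mass $1/2$ to each of the modes at $a$ and $\tau a$.*
2. *The function $w$ is constant on $\mathcal A_\tau$ and strictly larger at all other points of a neighborhood.*
3. *Let $\varepsilon>0$ and $\gamma_t=1/(t+t_0)$. If $t_0$ is large enough, $\theta_0$ is close enough to $\mathcal A_\tau$, and $\pi^\sigma(X_0)>0$, then the AMOR iterates satisfy $\operatorname{dist}(\theta_t,\mathcal A_\tau)\to0$ with probability at least $1-\varepsilon$.*

*There are $(M!)^{1/2-o(1)}$ such involutions, and the corresponding sets are pairwise inequivalent.*

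If $\tau$ moves every component, all $M$ relabeled marginals are bimodal. The estimated means of two swapped components then differ by $O(\sigma)$, however far apart the components are.

The mechanism is simple. Once both modes are visited, the variance along $a-\tau a$ is large, so $L_\theta$ nearly ignores the one direction that separates them. The cell instead cuts each ball in half along an irrelevant direction. This visits both modes equally often and so maintains the large variance.

## 5 Conclusion

The set of possible limits identified in [2] never reduces to a single relabeling. It is factorially large for generic targets, and our bound is larger still for well-separated ones. Nor can a global convergence theorem towards the correct relabeling follow from separation and log-concavity of the modes alone, as Proposition 5 shows.

Several questions remain. We have shown Proposition 2 to be sharp only for $M=2$, $q=1$, and we do not claim that the exponents in the other bounds are optimal. We have not treated the penalized algorithm of [4]. Finally, we do not know whether spurious equilibria can attract when the separated modes are exactly Gaussian. The constant $\beta<1$ that gives stability in the proof of Proposition 5 equals $1$ for a Gaussian.

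## References

[1] H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

[2] R. Bardenet, O. Cappé, G. Fort, and B. Kégl. Adaptive Metropolis with online relabeling. In *AISTATS*, pages 91–99, 2012.

[3] G. Celeux. Bayesian inference for mixtures: The label-switching problem. In *COMPSTAT 98*. Physica-Verlag, 1998.

[4] R. Bardenet, O. Cappé, G. Fort, and B. Kégl. Adaptive MCMC with online relabeling. *Bernoulli*, 21:1304–1340, 2015.

[5] M. Stephens. Dealing with label switching in mixture models. *Journal of the Royal Statistical Society, Series B*, 62:795–809, 2000.

[6] W. Yao and B. G. Lindsay. Bayesian mixture labeling by highest posterior density. *Journal of the American Statistical Association*, 104:758–767, 2009.

[7] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *NIPS*, 2016.

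[8] W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in k-means. *IEEE Transactions on Information Theory*, 68:395–422, 2022.

[9] Z. Fan, Y. Sun, T. Wang, and Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Communications on Pure and Applied Mathematics*, 76:1208–1302, 2023.

[10] N. Haridas and R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379, 2026.

[11] S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3:81–89, 1987.

[12] L. Lovász. Matroids and Sperner's lemma. *European Journal of Combinatorics*, 1:65–66, 1980.

[13] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

[14] A. Szulkin. Ljusternik–Schnirelmann theory on $C^1$-manifolds. *Annales de l'Institut Henri Poincaré C*, 5:119–139, 1988.

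[15] O. Cornea, G. Lupton, J. Oprea, and D. Tanré. *Lusternik–Schnirelmann Category*. American Mathematical Society, 2003.

[16] K.-C. Chang. *Infinite Dimensional Morse Theory and Multiple Solution Problems*. Birkhäuser, 1993.

[17] M. Goresky and R. MacPherson. *Stratified Morse Theory*. Springer-Verlag, 1988.

[18] A. Björner. The homology and shellability of matroids and geometric lattices. In *Matroid Applications*. Cambridge University Press, 1992.

[19] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44:884–888, 2000.

[20] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[21] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer-Verlag, 1990.

## Supplementary material

### A. A proper Lyapunov function

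Choose $r>0$ so that all matrices in the compact set $K=\{\theta\in\mathcal B:\operatorname{dist}(\theta,Z)\le r\}$ are positive definite. Put $\Omega=\Theta\cap\operatorname{int}K$. Since $K$ is convex, rescaling along rays from $\theta_\pi$ gives a homeomorphism from $\Omega$ onto $\mathcal B\setminus\bigcup_{P\ne I}\Delta_P$. By Proposition 1(iv), $\Omega$ is connected.

**Lemma.** *There is a $\mathcal P$-invariant $C^1$ function $\bar w$ on $\Omega$ that has compact sublevel sets, has critical set $\mathcal F$, and equals $w$ near $\mathcal F$.*

**Proof** For $P\ne I$, let
$$D_P(\theta)=\operatorname{tr}(A_P\theta)=\operatorname{tr}((P\cdot\theta)^{-1}\theta)-d-1.$$
On $K$ this function is smooth and nonnegative, and it vanishes exactly on $\Delta_P$. Also on $K$, the quantities $\|A_P\|$ and $\|\theta-P\cdot\theta\|$ are comparable. Hence
$$D_P+D_{P^{-1}}=\operatorname{tr}\big(A_P(\theta-P\cdot\theta)\big)=O(\|A_P\|^2).$$
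Expanding $(P^{-1}\cdot\theta)^{-1}$ around $\theta^{-1}$ gives
$$\nabla D_P=(P\cdot\theta)^{-1}-\theta^{-1}(P^{-1}\cdot\theta)\theta^{-1}=A_P+A_{P^{-1}}+O(\|A_P\|^2).$$
By Proposition 1(ii), the derivative of $D_P$ along $T(\theta)-\theta$ is thus at least $c\|A_P\|-O(\|A_P\|^2)$. So there is $\delta>0$ such that this derivative is nonnegative at every $\theta\in\Omega$ with $D_P(\theta)\le\delta$. The derivative of $\operatorname{dist}(\cdot,Z)^2$ along $T(\theta)-\theta$ is nonpositive, because $Z$ is convex and contains $T(\theta)$.

By Proposition 1(i) and (ii), $\mathcal F$ is a compact subset of $Z\cap\Theta$. Decrease $\delta$ so that $\delta<r^2$ and all $D_P$ exceed $\delta$ on $\mathcal F$. Take a smooth nonincreasing function $\chi$ on $(0,\infty)$ with $\chi(0+)=\infty$ and $\chi=0$ on $[\delta,\infty)$. Set
$$\bar w=w+\sum_{P\ne I}\chi(D_P)+\chi\big(r^2-\operatorname{dist}(\cdot,Z)^2\big).$$
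This function is invariant and equals $w$ near $\mathcal F$. It tends to infinity at the boundary of $\Omega$, since $w$ is bounded on $\Omega$. Outside $\mathcal F$, its derivative along $T(\theta)-\theta$ is negative. $\square$

### B. Proof of Proposition 2

Let $\operatorname{cat}X$ be the least number of open sets, each contractible in $X$, that cover $X$. We use three standard facts about connected manifolds.

- A $C^1$ function on $X$ with compact sublevel sets has at least $\operatorname{cat}X$ critical points [14].
- A connected covering space of $X$ has category at most $\operatorname{cat}X$ [15].
- If a product of $j$ cohomology classes of positive degree is nonzero, then $\operatorname{cat}X\ge j+1$ [15].

Let $\tau_j$ swap blocks $2j-1$ and $2j$, and let $\Gamma\cong(\mathbb Z/2)^m$ be the group generated by $\tau_1,\dots,\tau_m$. The action of $\mathcal P$ on $\Omega$ is free, so the Lemma gives
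$$n(\pi)\ge\operatorname{cat}(\Omega/\mathcal P)\ge\operatorname{cat}(\Omega/\Gamma).$$

Split $\mathbb R^{d+1}=W_0\oplus\dots\oplus W_m$, where $W_0$ is the fixed space of $\Gamma$ and $W_j$ is the eigenspace of $\tau_j$ for $-1$. Then $\dim W_0=1+q(M-m)$, and $\dim W_j=q$ for $j\ge1$. Let $U_j$ be the space of symmetric matrices supported on the block between $W_j$ and $W_0\oplus\dots\oplus W_{j-1}$. Its dimension is
$$n_j=q+q^2(M-m+j-1).$$
The group $\Gamma$ preserves $U_j$. On this space $\tau_j$ acts as $-1$, and $\tau_i$ acts trivially for $i>j$.

It follows that $\Gamma$ acts freely on the product $N$ of the unit spheres of the $U_j$. Forgetting the factors one at a time, starting from the last, exhibits $N/\Gamma$ as a tower of bundles with fibers $\mathbb{RP}^{n_j-1}$.

Choose $\theta^\circ\in\operatorname{int}K$ with stabilizer exactly $\Gamma$. Such a point is obtained by slightly shifting the mean of $\theta_\pi$ so that its blocks agree within each pair and are otherwise distinct. For small $\epsilon$, the map
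$$(u_1,\dots,u_m)\mapsto\theta^\circ+\epsilon\textstyle\sum_ju_j$$
sends $N$ into $\Omega$ and commutes with $\Gamma$.

Let $t_j\in H^1(\Omega/\Gamma;\mathbb F_2)$ be the class of the double cover defined by the $j$th coordinate of $\Gamma$. Its pullback to $N/\Gamma$ comes from the $j$th stage of the tower, where it restricts to the generator of the cohomology of the fiber. By the Leray–Hirsch theorem, applied at each stage, the pullback of $\prod_jt_j^{n_j-1}$ is nonzero. Hence $n(\pi)\ge1+\sum_j(n_j-1)$, which is the stated bound. $\square$

### C. Proof of Proposition 3

**The count.** We may assume $\ell\ge1$. By (1), nondegenerate equilibria are nondegenerate critical points of $\bar w$. By the Morse inequalities [16], $|\mathcal F|$ is at least the sum of the Betti numbers of $\Omega$.

Order the intersections of the subspaces $\Delta_P$ by reverse inclusion, with least element $\mathcal B$. The Goresky–MacPherson formula [17, Part III] states that
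$$\tilde H^i(\Omega;\mathbb Q)\cong\bigoplus_{X>\mathcal B}\tilde H_{\operatorname{codim}X-2-i}\big((\mathcal B,X);\mathbb Q\big),$$
where $(\mathcal B,X)$ is the order complex of the open interval. The reduced Euler characteristic of this complex is the Möbius number $\operatorname{mob}(\mathcal B,X)$. Therefore
$$|\mathcal F|\ge\sum_X|\operatorname{mob}(\mathcal B,X)|.\tag{3}$$

Choose $\ell$ disjoint quadruples of components. Let $\Gamma\cong\mathbb F_2^{2\ell}$ be the product of the Klein groups that act transitively on them, and let $X_\Gamma$ be its fixed subspace.

Suppose that a permutation fixes $X_\Gamma$ pointwise. Looking at means, it preserves each quadruple and each remaining component. Looking at covariances, it preserves each of the three perfect matchings of each quadruple. So it belongs to $\Gamma$. Consequently, distinct choices of quadruples give distinct subspaces $X_\Gamma$, and the interval $[\mathcal B,X_\Gamma]$ consists of the fixed subspaces of the subgroups of $\Gamma$.

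The character group of $\Gamma$ is a direct sum of $\ell$ planes over $\mathbb F_2$. Let $S$ be the set of nontrivial characters that occur in its action on $\mathcal B-\theta_\pi$. Since each quadruple carries copies of the regular representation of its Klein group, $S$ consists of the nonzero vectors supported on one or two planes. The fixed space of a subgroup is the sum of the eigenspaces of the characters that are trivial on it. Hence $[\mathcal B,X_\Gamma]$ is dual to the lattice of flats of the binary matroid $S$.

The absolute Möbius number of this lattice is the number of bases of $S$ that contain no broken circuit, for any ordering of $S$ [18]. A broken circuit is a circuit with its least element removed. We bound this number by the usual flag argument.

Take a complete flag of subspaces that exhausts the planes one after another. It splits $S$ into $2\ell$ layers. The two layers of the $j$th plane have sizes $3j-2$ and $2(3j-2)$. Order $S$ by increasing layer. Every circuit has at least three elements, and at least two of them lie in its highest layer. So every broken circuit has two elements in a common layer. Any choice of one element per layer is therefore a basis without a broken circuit, and
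$$|\operatorname{mob}(\mathcal B,X_\Gamma)|\ge\prod_{j=1}^{\ell}2(3j-2)^2\ge(\ell!)^2.$$
There are $M!/(24^\ell\,\ell!\,(M-4\ell)!)$ choices of quadruples, and $(M-4\ell)!\le6$. Thus (3) gives (2).

**Genericity.** Write $T_\pi$ to show the dependence on the target. This map is linear in $\pi$, and $\sup_\theta\|T_\pi(\theta)-T_{\pi'}(\theta)\|\le\|\pi-\pi'\|_*$. A nondegenerate fixed point has nonzero index, so it persists under small uniform perturbations. It therefore suffices to show that targets with only nondegenerate equilibria are dense.

Start from a target $\pi_0$ that is a finite linear combination of indicators of bounded boxes. Such targets are dense. Choose a semialgebraic open set $O$ that contains the closure of $T_{\pi_0}(\Theta)$ and has compact closure in $\Theta$.

For each $\theta\in\bar O$, choose finitely many small closed cubes on which the inequalities defining $V_\theta$ are strict, and whose moment matrices affinely span $\mathcal B$. This is possible because the matrices $\tilde x\tilde x^\top$, for $x$ in any nonempty open set, affinely span $\mathcal B$. The same cubes serve for all nearby parameters. By compactness, we obtain symmetrized uniform densities on cubes, $\pi_1,\dots,\pi_J$, such that the $T_{\pi_j}(\theta)$ affinely span $\mathcal B$ for every $\theta\in O$.

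For $\lambda$ in the open simplex $\Lambda$, put
$$\pi^\lambda=(1-\epsilon)\pi_0+\epsilon\sum_{j=1}^J\lambda_j\pi_j .$$
When $\epsilon$ is small, all equilibria of all these targets lie in $O$. The map $\Psi(\theta,\lambda)=T_{\pi^\lambda}(\theta)-\theta$ is affine in $\lambda$, with surjective linear part.

Parametric integrals of bounded semialgebraic functions with bounded support are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [19]. Hence $T_{\pi_0},\dots,T_{\pi_J}$ are $C^1$ outside a relatively closed definable set $O'\subset O$ of positive codimension [20].

For each $\theta$, the zeros of $\Psi(\theta,\cdot)$ have codimension at least $\dim\mathcal B$ in $\Lambda$. So the part of $\Psi^{-1}(0)$ over $O'$ has dimension less than $\dim\Lambda$, and its projection to $\Lambda$ is null. Over $O\setminus O'$, the set $\Psi^{-1}(0)$ is a $C^1$ manifold of dimension $\dim\Lambda$. By Sard's theorem, almost every $\lambda$ is a regular value of its projection. For almost every $\lambda$, all equilibria of $\pi^\lambda$ are therefore nondegenerate. $\square$

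### D. Proof of Proposition 4

There are finitely many flats, so we fix one, $E$, of dimension $r$. The sum of the blocks is the same for all mode centers, so $r<d$. Constants below do not depend on $\sigma$, which is taken small.

Choose mode centers $a_j=P_ja$, $0\le j\le r$, that form an affine basis of $E$. Let $\xi(x)\in\mathbb R^{r+1}$ be the barycentric coordinates of the orthogonal projection of $x$ on $E$. Let $y(x)\in\mathbb R^{d-r}$ be the normal displacement of $x$ from $E$, divided by $\sigma$. Then $\phi(x)=(\xi(x),y(x))$ equals $J\tilde x$ for an invertible matrix $J$. With $G(\theta)=J\theta J^\top$, we have
$$1+L_\theta(x)=\phi(x)^\top G(\theta)^{-1}\phi(x).$$

Give a mode center in $E$ the *color* $j$ if $j$ is the least index for which it lies in the affine hull of $a_0,\dots,a_j$. Any $r+1$ centers in $E$ with distinct colors form an affine basis of $E$. Give the centers outside $E$ the color $0$.

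Let $P$ be a random permutation, possibly dependent on $z\sim\nu_\sigma$. Its *state* is the pair $(\theta,\lambda)$, where $\theta\in Z$ is the moment matrix of $P(a+\sigma z)$ and $\lambda$ is the law of the color of $Pa$. The states form a convex set. Call a state *thin* if
$$\mathbb E|y|^2\le C_0:=\textstyle\int|z|^2\nu+2 .$$
This is a linear condition on $\theta$. Thin states satisfy $G(\theta)\preceq C_1I$.

*Step 1: there is $b>0$ such that every thin state with uniform $\lambda$ has $\det G(\theta)\ge b$.*

There is $\delta>0$ such that $|y|\ge\delta/\sigma-|z|$ whenever $Pa\notin E$. In a thin state, this event therefore has probability $O(\sigma^2)$. So for each color $j$ there is a center $Q_ja\in E$ of that color with
$$\mathbb P(P=Q_j)\ge p_*:=1/(2(r+1)M!).$$

Since $\nu$ gives no mass to hyperplanes and $\nu_\sigma\to\nu$, compactness provides $\epsilon>0$ such that $\mathbb P(|t+g^\top z|\le\epsilon)\le p_*/2$ whenever $t^2+|g|^2=1$. Hence, for all $t$, $g$ and $j$,
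$$\mathbb E\big[(t+g^\top z)^2;\,P=Q_j\big]\ge\tfrac12p_*\epsilon^2(t^2+|g|^2).$$
On the event $P=Q_j$, a linear form $\alpha^\top\xi+\omega^\top y$ equals $\alpha^\top\xi(Q_ja)+g^\top z$ for some $g$ with $|g|\ge|\omega|$. The vectors $\xi(Q_ja)$ form one of finitely many bases of $\mathbb R^{r+1}$. Summing over $j$ gives $G(\theta)\succeq c'I$ for some $c'>0$, which proves the claim.

For $\theta\in\Theta$, let $\mathcal T(\theta)$ be the state of the permutation that moves $a+\sigma z$ into $V_\theta$. Its first entry is $T(\theta)$. By dominated convergence, $\mathcal T$ is continuous.

*Step 2: if $(\theta,\lambda)$ is thin, $\theta\in\Theta$ and $\det G(\theta)\ge b/2$, then $\mathcal T(\theta)$ is thin.*

Here $c_1I\preceq G(\theta)\preceq C_1I$ for some $c_1>0$. At $P_0(a+\sigma z)$, the value of $1+L_\theta$ is $O(1+|z|^2)$. At $P(a+\sigma z)$ with $Pa\notin E$, it is at least $(\delta/\sigma-|z|)_+^2/C_1$. So such a $P$ is selected only if $|z|\ge c_2/\sigma$, and in that case $|y|\le C_2|z|$. If $Pa\in E$, then $|y|\le|z|$. By uniform integrability,
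$$\mathbb E|y|^2\le\mathbb E|z|^2+C_2^2\,\mathbb E\big[|z|^2;\,|z|\ge c_2/\sigma\big]\le C_0 .$$

*Step 3: a simplex of starting states.*

Let $S$ be the simplex of laws on $\{0,\dots,r\}$. For $p\in S$, let $s^0_p$ be the state of the permutation that equals $P_j$ with probability $p_j$, independently of $z$. Its color law is $p$, and it has $\mathbb E|y|^2\le C_0-1$. If $p_j=0$, the $j$th diagonal entry of $G$ is $O(\sigma^2)$. So $\det G<b/4$ on $\partial S$.

Now fix $\sigma$, and put $s_p=(1-\eta)s_p^0+\eta s'$ for a state $s'=(\theta',\lambda')$. Take $\eta<1/(r+1)$ so small that, for every $s'$, all $s_p$ are thin and $\det G<b/2$ on $\partial S$.

By Proposition 1(iv), the matrices $\theta'$ for which this simplex meets $\Delta_P$ lie in an affine subspace of codimension at least $d-r>0$ in the affine hull of $Z$. Since $Z$ is convex, we can choose $s'$ so that the parameter of every $s_p$ belongs to $\Theta$.

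*Step 4: deforming the simplex.*

Let $\zeta$ be a continuous function of $\det G(\theta)$ with values in $[0,1]$, equal to $0$ up to $b/2$ and to $1$ from $b$ on. For a thin state $s=(\theta,\lambda)$ with $\theta\in\Theta$, set
$$\Phi(s)=(1-\zeta)s+\zeta\,\mathcal T(\theta).$$
By Step 2 and Proposition 1(iii), $\Phi$ maps the set of such states continuously into itself and does not increase the determinant. It fixes $s_p$ for $p\in\partial S$.

For each $n$, the color law of $\Phi^n(s_p)$ defines a continuous map from $S$ to $S$. On the face $p_j=0$, its $j$th coordinate is at most $\eta$. On $\partial S$, the linear homotopy from this map to the identity thus avoids the uniform law. By Brouwer degree, the map attains the uniform law.

By Step 1, the compact sets $\{p:\det G(\Phi^n(s_p))\ge b\}$ are nonempty. They are nested, so they have a common point. Along the trajectory of this point we have $\zeta=1$, so the parameters satisfy $\theta_{n+1}=T(\theta_n)$.

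By Proposition 1(ii), these parameters have a limit point $\theta_E\in Z\cap\Theta$. Their determinants converge, so $\det T(\theta_E)=\det\theta_E$. Proposition 1(iii) then gives $T(\theta_E)=\theta_E$.

The limit satisfies the thinness condition and $\det G(\theta_E)\ge b$, whence $G(\theta_E)\succeq c_1I$. This gives both stated moment bounds. It also shows that a fixed affine function has second moment $O(\sigma^2)$ if it vanishes on $E$, and second moment bounded below otherwise. Distinct flats therefore give distinct equilibria.

*Step 5: counting flats.*

A flat of dimension $j\le M$ is a graph over some $j$ scalar coordinates. A mode center in it is thus determined by the contents of $j$ block positions. So the flat contains at most $M!/(M-j)!$ centers.

Take $r=\lfloor M/2\rfloor$. A flat of dimension less than $r$ contains at most half of the centers, so there are at least $(M!/2)^{r+1}$ affinely independent $(r+1)$-tuples of centers. Each flat of dimension $r$ contains at most $(M!/(M-r)!)^{r+1}$ of these tuples. There are therefore at least $((M-r)!/2)^{r+1}$ flats. Dividing by $M!$ completes the proof. $\square$

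### E. Proof of Proposition 5

**The equilibria.** Let $\bar\pi$ be the uniform law on the union of the balls of radius $\sigma$ around $a$ and $\tau a$. Let $e$ be a unit vector orthogonal to $a-\tau a$ with $\tau e=-e$. Let $\theta_e$ be the moment matrix of $\bar\pi$ conditioned on $e^\top x\ge0$, and let $\mathcal A_\tau$ be the set of all $\theta_e$.

The variance at $\theta_e$ is of order $1$ along $a-\tau a$ and of order $\sigma^2$ in the orthogonal directions. All mode centers lie on a sphere, so the line through $a$ and $\tau a$ contains no third center. Hence $L_{\theta_e}$ is $O(1)$ on these two balls and at least of order $\sigma^{-2}$ on all the others. A permutation that fixes $\theta_e$ must thus be $I$ or $\tau$. Since $\tau$ changes the mean, $\theta_e\in\Theta$. Moreover, for $\theta$ near $\theta_e$, the cell $V_\theta$ meets the support only in these two balls.

Take orthogonal coordinates $v_1,\dots,v_k$ on the eigenspace of $\tau$ for $-1$, with $v_1$ along $a-\tau a$ and $v_2$ along $e$. Take centered orthogonal coordinates $u_1,\dots,u_{d-k}$ on its fixed space, and put $u_0=1$. Scale all coordinates to have second moment $1$ under $\bar\pi$. Expectations in this part and the next refer to $\bar\pi$, which is invariant under a sign change of any one nonconstant coordinate.

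For $\theta$ near $\theta_e$, we have $L_\theta(\tau x)-L_\theta(x)=4v^\top Au$, where the matrix $A$ depends smoothly on $\theta$. Relabeling only changes the sign of $v$. So in these coordinates
$$T(\theta)=\begin{pmatrix}I&B'^\top\\B'&I\end{pmatrix},\qquad B'=\mathbb E\big[\operatorname{sign}(v^\top Au)\,vu^\top\big].\tag{4}$$
If $\theta$ itself has this form, with block $B$, then block inversion gives $A=(I-BB^\top)^{-1}B$.

At $\theta_e$, the only nonzero entry of $B$ is $B_{20}=\kappa:=\mathbb E|v_2|$. The only nonzero entry of $A$ is then $A_{20}=\kappa/(1-\kappa^2)$. Thus the cell is $\{v_2\ge0\}$ on the two balls, and $T(\theta_e)=\theta_e$. This proves (i).

**Stability.** For $\theta$ near $\theta_e$, the boundary of the cell within the two balls is a smooth graph over $\{v_2=0\}$. It depends smoothly on $\theta$ and meets the bounding spheres transversally. Hence $T$ is $C^1$ and $w$ is $C^2$ near $\theta_e$.

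Since $T$ takes values of the form (4), the nonzero eigenvalues of $DT$ are those of the map $dB\mapsto dB'$. For $i\ne2$,
$$dA_{i0}=\frac{dB_{i0}}{1-\kappa^2},\qquad dA_{ij}=dB_{ij}\quad(j\ge1).$$
Let $f$ be the density of $v_2$ and put $\beta=2f(0)/\kappa$. Differentiating (4) and using the sign symmetries, we find
$$dB'_{ij}=\beta(1-\kappa^2)\,\mathbb E[v_i^2u_j^2\mid v_2=0]\,dA_{ij}.$$
The row $i=2$ vanishes. For $i\ne2$, the eigenvalues are
$$\lambda_{i0}=\beta\,\mathbb E[v_i^2\mid v_2=0],\qquad\lambda_{ij}=\beta(1-\kappa^2)\,\mathbb E[v_i^2u_j^2\mid v_2=0]\quad(j\ge1).$$

A coordinate of a uniform point in the unit ball has density proportional to $(1-t^2)^{(d-1)/2}$ and variance $1/(d+2)$. This gives
$$\beta=\frac{d+1}{d+2}.$$
On a central section of the unit ball, a coordinate has second moment $1/(d+1)$, and the product of two squared coordinates has mean $1/((d+1)(d+3))$. Writing $R^2=(d+2)|a-\tau a|^2/(4\sigma^2)$, we obtain
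$$\lambda_{10}=\frac{\beta R^2+1}{R^2+1}<1,\qquad\lambda_{i0}=1\quad(3\le i\le k),\qquad\lambda_{ij}\le\frac{1-\kappa^2}{\beta}\,\lambda_{i0}\quad(j\ge1).$$
Since $|v_2|<\sqrt{d+2}$ almost surely and $\mathbb Ev_2^2=1$, we have $\kappa^2>1/(d+2)$. Hence $1-\kappa^2<\beta$, and $\lambda_{ij}<1$ for $j\ge1$.

Thus the eigenvalue $1$ has multiplicity $k-2=\dim\mathcal A_\tau$, and all other eigenvalues are smaller. By (1), $I-DT$ represents the Hessian of $w$ in the inner product $\frac12\operatorname{tr}(\theta_e^{-1}X\theta_e^{-1}Y)$. The Hessian is therefore positive semidefinite, and its kernel is the tangent space of $\mathcal A_\tau$.

By rotational symmetry, $w$ takes a constant value $w_*$ on $\mathcal A_\tau$. Taylor expansion in the normal directions gives a neighborhood in which, outside $\mathcal A_\tau$, we have $w>w_*$ and $dw\ne0$. This proves (ii).

**The stochastic algorithm.** We return to the coordinates $(\mu,\Sigma)$ and use the Poisson equation method [21]. Fix a compact neighborhood $\mathcal U$ of $\mathcal A_\tau$ inside the one just found. There is $\eta>0$ such that $w\ge w_*+3\eta$ near $\partial\mathcal U$.

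On the compact support of the target, the proposal densities are bounded above and below and are Lipschitz in $\theta\in\mathcal U$. The target is constant there, and the cell boundary moves smoothly. Hence, uniformly over $x$ in the support, $K_\theta(x,\cdot)\ge c\,\pi_\theta$ for some $c>0$, and both $K_\theta(x,\cdot)$ and $\pi_\theta$ are Lipschitz in $\theta$ in total variation.

Put $g_\theta(x)=dw_\theta(H(x,\theta)-h(\theta))$, which has mean zero under $\pi_\theta$. By these bounds, $\hat g_\theta=\sum_{n\ge0}K_\theta^ng_\theta$ is bounded and Lipschitz in $\theta$, uniformly in $x$. Until the iterates leave $\mathcal U$,
$$w(\theta_t)-w(\theta_{t-1})=\gamma_t\,dw_{\theta_{t-1}}(h(\theta_{t-1}))+\gamma_t\,g_{\theta_{t-1}}(X_t)+O(\gamma_t^2).\tag{5}$$
With $\theta=\theta_{t-1}$, write
$$g_\theta(X_t)=\big[\hat g_\theta(X_t)-K_\theta\hat g_\theta(X_{t-1})\big]+\big[K_\theta\hat g_\theta(X_{t-1})-K_\theta\hat g_\theta(X_t)\big].$$
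Multiply by $\gamma_t$ and sum up to the exit time. The first bracket gives a martingale with variance $O(1/t_0)$. After summation by parts, the second gives a convergent series with partial sums $O(1/t_0)$.

So the series formed by the last two terms of (5) converges almost surely. By Doob's inequality, its partial sums stay below $\eta$ with probability $1-O(1/t_0)$. Assume that this happens, and that $\theta_0\in\mathcal U$ satisfies $w(\theta_0)<w_*+\eta$. The first term of (5) is nonpositive and the steps are $O(1/t_0)$, so the iterates never leave $\mathcal U$.

Since $w\ge w_*$ on $\mathcal U$, both $w(\theta_t)$ and $\sum_t\gamma_t\,dw_{\theta_{t-1}}(h(\theta_{t-1}))$ then converge. As $\sum_t\gamma_t=\infty$, a subsequence approaches $\mathcal F\cap\mathcal U=\mathcal A_\tau$. Hence $w(\theta_t)\to w_*$, and (ii) gives $\operatorname{dist}(\theta_t,\mathcal A_\tau)\to0$. This proves (iii).

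**The count.** A permutation that maps $\{a,\tau a\}$ to $\{a,\tau'a\}$ is $I$ or $\tau$, and in both cases $\tau'=\tau$. So the sets $\mathcal A_\tau$ are pairwise inequivalent. For $M\ge4$, every involution with $\lfloor M/2\rfloor$ transpositions has $k\ge2$. Their number is
$$\frac{M!}{2^{\lfloor M/2\rfloor}\lfloor M/2\rfloor!}=(M!)^{1/2-o(1)}.\qquad\square$$
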